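\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{illustration}{Illustration}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}

\title{A Short Proof of the Joint Tail Equivalence Theorem\\ for Log-Laplace Nuggets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiplicative log-Laplace nugget makes censored likelihoods for spatial extremes tractable. Its use rests on a theorem of Shi, Zhang and Shaby for processes with regularly varying margins: a nugget whose tail index is at least twice the marginal indices leaves the residual tail dependence coefficient $\eta$ unchanged, and keeps the upper tail dependence coefficient $\chi$ within explicit multiples of its original value. We give a short, self-contained proof. Conditionally on the nugget, the two exceedance levels are merely rescaled, and both conclusions follow from a single comparison obtained with Fatou's lemma. The proof needs no quantile asymptotics and no regular variation of the joint tail. Our statement makes explicit two qualifications that the original proof also requires. The result for $\eta$ assumes that the smooth process has $\eta^*\ge1/2$, where the original proof uses $\eta^*>1/2$. Also, where the usual limits fail to exist, the results concern a logarithmic decay rate and upper and lower limits. Examples show that neither qualification can be omitted.
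\end{abstract}

\noindent\textbf{Key words:} Fatou's lemma, Nugget effect, Regular variation, Tail dependence

\section{Introduction}

Random scale-mixture models describe many forms of spatial extremal dependence, but their censored likelihoods contain high-dimensional Gaussian integrals. An independent nugget at each site removes these integrals. \citet{ZSW} used an additive Gaussian nugget, and \citet{SZS} proposed a multiplicative log-Laplace nugget that also keeps the margins tractable. The main theoretical result of the latter paper, its Theorem~2, says that this modification essentially preserves the joint tail. In this paper, we give a simpler proof of that result. Section~\ref{sec:earlier} describes the assumptions, and the entire proof is in Appendix~\ref{app:main}.

\subsection{Tail Dependence Coefficients}

Fix two sites $\bs_i,\bs_j$ in a domain $\mathcal S$, and use the subscript $\ell\in\{i,j\}$ for evaluation at $\bs_\ell$. For a process $X$ with continuous margins, put $U_\ell=F_{X_\ell}(X_\ell)$ and
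\[
H(v)=\Pr(U_i>1-v,\ U_j>1-v),\qquad 0<v\le1 .
\]
All limits in $v$ are taken as $v\downarrow0$. The upper tail dependence coefficient is
\begin{equation}\label{eq:chi}
\chi_{ij}=\lim H(v)/v .
\end{equation}
The residual tail dependence coefficient of \citet{LT} is the number $\eta_{ij}\in(0,1]$ for which
\begin{equation}\label{eq:eta}
H(v)=\mathcal L(v)\,v^{1/\eta_{ij}},\qquad \mathcal L\text{ slowly varying at zero}.
\end{equation}
This representation implies
\begin{equation}\label{eq:logeta}
\lim\frac{\log H(v)}{\log v}=\frac1{\eta_{ij}},
\end{equation}
which is the form underlying the coefficient $\bar\chi=2\eta-1$ of \citet{CHT}. To identify $\eta_{ij}$, it is therefore enough to evaluate \eqref{eq:logeta}.

\subsection{Random Scale-Mixture Models}\label{sec:models}

The smooth processes of interest have the form
\begin{equation}\label{eq:mixture}
X^*(\bs)=R(\bs)^{\phi(\bs)}\,g_\phi\{Z(\bs)\},
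\end{equation}
with a positive scale $R$ independent of the latent process $Z$, an exponent $\phi\ge0$ and a nondecreasing link $g_\phi$. The survival function of $X^*(\bs)$ is assumed to be regularly varying with tail index $\alpha^*(\bs)>0$. \citet{SZS} consider four examples, all with Gaussian $Z$, and record their tail indices in their Table~1.
\begin{itemize}
\item[(M1)] \citet{HW} use one Pareto scale for all sites. Here $\alpha^*\le2$.
\item[(M2)] \citet{MRS} take the scale to be a Brown--Resnick process transformed to Pareto margins. Again $\alpha^*\le2$.
\item[(M3)] \citet{HHB} use nonnegative weighted sums of independent Pareto$(\gamma)$ variables. Here $\alpha^*=\gamma$.
\item[(M4)] \citet{SZRS} use nonnegative weighted sums of independent positive stable variables, and let $\phi$ vary in space. Here $\alpha^*(\bs)\le1$.
\end{itemize}
Starred symbols such as $U^*_\ell$, $H^*$, $\chi^*_{ij}$ and $\eta^*_{ij}$ refer to $X^*$, and $\eta^Z_{ij}$ refers to $Z$.

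\subsection{Existing Arguments}\label{sec:earlier}

Tails of products are usually studied through the lemma of \citet{Breiman}. \citet[Proposition~5]{EOW} find $\chi$ and $\eta$ when two identically distributed, regularly varying variables share one lighter-tailed multiplier. Separate multipliers are covered by the random-matrix results of \citet[Proposition~A.1]{BDM} and \citet[Theorem~2.3]{JD}. These require regular variation of the whole vector, which is not assumed here.

The only earlier proof of the nugget theorem known to us is that of \citet[Appendix~A.1]{SZS}. It applies Breiman's lemma to the margins and inverts the resulting tails to approximate the quantiles. It then standardises each coordinate by a power and bounds the joint exceedance probability between the tails of two products. Finally, it computes the tails of the minimum and maximum of the powered nuggets, and applies Breiman's lemma again to each bound. The inversion treats the marginal slowly varying functions as constants. The last step needs a regularly varying joint tail, and it takes $\eta^*_{ij}>1/2$ in order to have a moment to spare.

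We keep the exact quantiles and condition on the nugget. This expresses $H(v)$ as a joint exceedance probability of the \emph{smooth} pair at two random levels. We then compare $H(v)$ with a pure power $v^r$ by Fatou's lemma. The choice $r=1$ gives the bounds on $\chi_{ij}$, and values of $r$ on either side of $1/\eta^*_{ij}$ give $\eta_{ij}$. The quantile inversion, the nugget tail calculations and both joint applications of Breiman's lemma drop out, together with the restrictions they impose.

Several ingredients are borrowed. Bounding by a minimum and a maximum comes from \citet{SZS}. Our marginal step is the standard proof of Breiman's lemma through Potter's bound \citep[Theorem~1.5.6]{BGT}, and we include it in full. A related univariate use of one-sided power bounds and Fatou's lemma appears in \citet[Lemma~B.1]{MS}.

For regularly varying margins and a nugget with tail index $\alpha_0\ge2\sup_{\bs}\alpha^*(\bs)$, we obtain the bounds on $\chi_{ij}$ with no condition on the dependence, and $\eta_{ij}=\eta^*_{ij}$ whenever $\eta^*_{ij}\ge1/2$. Our wording differs from the original in two respects.
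\begin{enumerate}
\item The original statement assumes $\eta^Z_{ij}\in(1/2,1)$, and its proof uses this as $\eta^*_{ij}>1/2$. We assume $\eta^*_{ij}\ge1/2$, and deduce this from the condition on $Z$ for a class containing (M1)--(M4). For an arbitrary scale process, the condition on $Z$ alone does not give $\eta_{ij}=\eta^*_{ij}$ (Illustration~\ref{ill:negative}).
\item The original statement presupposes that the coefficients exist. We prove that the limit \eqref{eq:logeta} exists, and bound the upper and lower limits in \eqref{eq:chi}. The hypotheses do not force \eqref{eq:chi} or \eqref{eq:eta} to hold for the nuggeted pair (Illustration~\ref{ill:limits}).
\end{enumerate}

\section{Model}

\subsection{Construction}

Following \citet{SZS}, let
\[
X_\ell=\epsilon_\ell X^*_\ell,\qquad \ell\in\{i,j\},
\]
where $\epsilon_i,\epsilon_j$ are log-Laplace$(0,1/\alpha_0)$ variables, independent of each other and of $X^*$. The variables $X^*_\ell$ may take negative values, as in (M3). We take their distributions to be continuous, as is implicit in the copula formulation; Remark~\ref{rem:atoms} removes this convention. Write $\Fb_\ell(x)=\Pr(X^*_\ell>x)$ and, for $\alpha_0>\alpha^*_\ell$,
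\[
m_\ell=\E\big(\epsilon_\ell^{\alpha^*_\ell}\big),\qquad a_\ell=\epsilon_\ell^{\alpha^*_\ell}/m_\ell .
\]
The constants in the theorem of \citet{SZS} are
\[
c_{ij}=\E\{\min(a_i,a_j)\},\qquad C_{ij}=\E\{\max(a_i,a_j)\}.
\]
Appendix~\ref{app:constants} evaluates them in closed form.

\subsection{Tail Properties}

\subsubsection{Marginal tail equivalence}

We begin with the margins. The following is Theorem~1 of \citet{SZS}, a case of Breiman's lemma.

\begin{theorem}[Marginal Tail Equivalence]\label{thm:marginal}
If $X^*_\ell$ has a regularly varying upper tail with index $\alpha^*_\ell<\alpha_0$, then $\Pr(X_\ell>x)\sim m_\ell\Fb_\ell(x)$ as $x\to\infty$.
\end{theorem}

\subsubsection{Joint tail dependence}

We now state the main result. It does not use the representation \eqref{eq:mixture}.

\begin{theorem}[Joint Tail Equivalence]\label{thm:joint}
Let $X^*_i$ and $X^*_j$ have regularly varying upper tails with positive indices, and suppose that $p:=\alpha_0/\max(\alpha^*_i,\alpha^*_j)>1$.
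\begin{enumerate}
\item[(a)] If $\chi^*_{ij}$ exists, then
\[
c_{ij}\,\chi^*_{ij}\le\liminf\frac{H(v)}{v}\le\limsup\frac{H(v)}{v}\le C_{ij}\,\chi^*_{ij}.
\]
\item[(b)] If $\eta^*_{ij}$ exists, in the sense of \eqref{eq:eta} or only of \eqref{eq:logeta}, then
\[
\min\Big(p,\frac1{\eta^*_{ij}}\Big)\le\liminf\frac{\log H(v)}{\log v}\le\limsup\frac{\log H(v)}{\log v}\le\frac1{\eta^*_{ij}}.
\]
\end{enumerate}
In particular, if $\alpha_0\ge2\sup_{\bs\in\mathcal S}\alpha^*(\bs)$ and $\eta^*_{ij}\ge1/2$, then
\[
\eta_{ij}=\eta^*_{ij}\qquad\text{and}\qquad\chi_{ij}\in\big[c_{ij}\chi^*_{ij},\,C_{ij}\chi^*_{ij}\big].
\]
The first relation always holds in the sense of \eqref{eq:logeta}, and hence holds for any $\eta_{ij}$ satisfying \eqref{eq:eta}. The second holds whenever $\chi_{ij}$ and $\chi^*_{ij}$ exist.
\end{theorem}

To apply the theorem to scale mixtures, we relate $\eta^*_{ij}$ to the latent process. Recall that $(R_i,R_j)$ is positively quadrant dependent \citep{Lehmann} if $\Pr(R_i>x,R_j>y)\ge\Pr(R_i>x)\Pr(R_j>y)$ for all $x,y$. For a Gaussian pair with correlation $\rho$ one has $\eta^Z_{ij}=(1+\rho)/2$, so $\eta^Z_{ij}>1/2$ means $\rho>0$.

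\begin{proposition}[Positive dependence of the smooth pair]\label{prop:positive}
In model \eqref{eq:mixture}, let $(Z_i,Z_j)$ be Gaussian with correlation $\rho\ge0$, and let $(R_i,R_j)$ be positively quadrant dependent. Then $H^*(v)\ge v^2$ for small $v$, so $\eta^*_{ij}\ge1/2$ whenever it exists. The condition on the scale holds in (M1)--(M4).
\end{proposition}

Combining these results with the tail indices in Section~\ref{sec:models} recovers the values of $\alpha_0$ in Corollary~2 of \citet{SZS}.

\begin{corollary}[Joint tail equivalence for models (M1)--(M4)]
Suppose that $Z_i$ and $Z_j$ are positively correlated and that $\chi^*_{ij}$ and $\eta^*_{ij}$ exist. The final conclusions of Theorem~\ref{thm:joint} hold for (M1) and (M2) if $\alpha_0\ge4$, for (M3) if $\alpha_0\ge2\gamma$, and for (M4) if $\alpha_0\ge2$.
\end{corollary}

\subsection{Illustrations}

Two examples explain the wording of Theorem~\ref{thm:joint}. Neither is used in its proof. In both, $\mathcal S=\{\bs_i,\bs_j\}$, $\alpha_0=2$ and $X^*_\ell=R_\ell W_\ell$, where $W_\ell=1+\Phi(Z_\ell)\in(1,2)$. The pair $(Z_i,Z_j)$ is Gaussian with correlation in $(0,1)$ and standard normal margins $\Phi$. The scale is built from a standard Pareto variable $P$. Appendix~\ref{app:illustrations} contains the calculations.

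\begin{illustration}[A condition on $Z$ alone is insufficient]\label{ill:negative}
Let $(R_i,R_j)$ be $(P,1)$, $(1,P)$ or $(P^{1/4},P^{1/4})$, chosen with equal probabilities independently of $P$. Then $X^*_i$, $X^*_j$ and their minimum have regularly varying tails, $\alpha^*=1$ and $\eta^Z_{ij}\in(1/2,1)$. However, $\eta^*_{ij}=1/4$ while $\liminf H(v)/v^3>0$. The nugget therefore changes the decay rate.
\end{illustration}

\begin{illustration}[The limits need not exist]\label{ill:limits}
Let $J=\bigcup_{n\ge1}[(2n)!,(2n+1)!)$ and $R_\ell=P\Theta_\ell$. Given $P$, the pair $(\Theta_i,\Theta_j)$ is uniform on
\[
\begin{cases}
\{(1,4),(2,8),(4,1),(8,2)\}, & P\in J,\\
\{(1,8),(2,4),(8,1),(4,2)\}, & P\notin J.
\end{cases}
\]
Then $X^*_i$, $X^*_j$ and their minimum have exact Pareto tails of index one, with $\chi^*_{ij}=2/5$ and $\eta^*_{ij}=1$. The nuggeted pair satisfies \eqref{eq:logeta} with $\eta_{ij}=1$, but it satisfies neither \eqref{eq:chi} nor \eqref{eq:eta}.
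\end{illustration}

\section{Discussion}

On the uniform scale, a nugget lighter-tailed than the regularly varying margins multiplies each exceedance level by a random factor, and these factors converge as the level tends to zero. This observation and Fatou's lemma give Theorem~\ref{thm:joint}. The log-Laplace form matters for computation, but the proof uses only that the nugget is positive, has a continuous distribution, and has finite moments of all positive orders below $\alpha_0$.

The shorter argument also reaches two cases that the original theorem is meant to include but its proof does not treat. One is a nonconstant slowly varying factor in the margins, as in (M1) with $\phi=1/2$, where $\Fb_\ell(x)=x^{-2}(1+2\log x)$. The other is the boundary $\eta^*_{ij}=1/2$, $\alpha_0=2\alpha^*$, which arises in (M3) at sites sharing no basis function. There $\E(a_\ell^2)=\infty$, so the moment condition of Breiman's lemma fails for the upper bound. Our comparison needs finite moments only of orders $r<2$.

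\appendix
\section*{Appendix}

\subsection*{The Log-Laplace Distribution}

The nugget satisfies $\Pr(\epsilon\le y)=y^{\alpha_0}/2$ for $0<y\le1$, and $\Pr(\epsilon>y)=y^{-\alpha_0}/2$ for $y\ge1$. Its moments are $\E(\epsilon^t)=\alpha_0^2/(\alpha_0^2-t^2)$ for $|t|<\alpha_0$.

\section{Technical proofs}

\subsection{Marginal and Joint Tail Equivalence}\label{app:main}

\subsubsection{Proof of Theorem~\ref{thm:marginal}}

Let $b>\alpha^*_\ell$. By regular variation, there is $x_0>0$ such that $\Fb_\ell(x/2)\le2^b\Fb_\ell(x)$ for $x\ge x_0$. It follows that $\Fb_\ell(x/2^n)\le2^{nb}\Fb_\ell(x)/\Fb_\ell(x_0)$ for all $x>0$ and integers $n\ge0$. Indeed, this is trivial if $n=0$ or $x<x_0$, and otherwise it follows from the case $n-1$ at $x/2$. Rounding $\max(1,y)$ up to a power of two gives, with $M=2^b/\Fb_\ell(x_0)$,
\begin{equation}\label{eq:potter}
\Fb_\ell(x/y)/\Fb_\ell(x)\le M\max(1,y)^b,\qquad x,y>0 .
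\end{equation}
Taking $b<\alpha_0$, dominated convergence yields
\[
\Pr(X_\ell>x)/\Fb_\ell(x)=\E\big\{\Fb_\ell(x/\epsilon_\ell)/\Fb_\ell(x)\big\}\longrightarrow m_\ell .\tag*{$\square$}
\]

\subsubsection{Proof of Theorem~\ref{thm:joint}}

For small $v$, choose $q_\ell=q_\ell(v)>0$ with $\Pr(X_\ell>q_\ell)=v$, and define
\[
A_\ell=\Fb_\ell(q_\ell/\epsilon_\ell)/v .
\]
As $v\downarrow0$ we have $q_\ell\to\infty$, so $v\sim m_\ell\Fb_\ell(q_\ell)$ by the limit just proved. Regular variation and \eqref{eq:potter} then give, for any fixed $b>\max(\alpha^*_i,\alpha^*_j)$ and some constant $M'$,
\begin{equation}\label{eq:factors}
A_\ell\to a_\ell\ \text{ pointwise},\qquad A_\ell\le M'\max(1,\epsilon_\ell)^b\ \text{ for small }v .
\end{equation}
Given the nuggets, $\{X_\ell>q_\ell\}$ is the event that $X^*_\ell$ exceeds a threshold with exceedance probability $vA_\ell$. Hence
\begin{equation}\label{eq:identity}
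H(v)=\Pr(U^*_i>1-vA_i,\ U^*_j>1-vA_j).
\end{equation}

Let the subscripts $\wedge$ and $\vee$ denote the minimum and maximum over the two sites. Given the nuggets, the event in \eqref{eq:identity} has probability between $H^*(vA_\wedge)$ and $H^*(vA_\vee)$. For $r>0$, writing $h(w)=H^*(w)/w^r$, we obtain
\begin{equation}\label{eq:sandwich}
\E\{A_\wedge^r\,h(vA_\wedge)\}\le H(v)/v^r\le\E\{A_\vee^r\,h(vA_\vee)\}.
\end{equation}
Since $vA_\ell\to0$ pointwise, Fatou's lemma gives
\begin{align}
\liminf H(v)/v^r&\ge\E(a_\wedge^r)\,\liminf H^*(v)/v^r, && r>0,\label{eq:lower}\\
\limsup H(v)/v^r&\le\E(a_\vee^r)\,\limsup H^*(v)/v^r, && 0<r<p.\label{eq:upper}
\end{align}
Inequality \eqref{eq:upper} requires an integrable majorant. We may assume that its right-hand side is finite, and then $h$ is bounded on $(0,1]$. Because $r<p$, we can choose $b$ in \eqref{eq:factors} with $br<\alpha_0$. A multiple of $\max(1,\epsilon_i,\epsilon_j)^{br}$ is then such a majorant.

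Taking $r=1$ in \eqref{eq:lower} and \eqref{eq:upper} proves (a).

For (b), note that $H^*(v)/v^r$ tends to infinity if $r>1/\eta^*_{ij}$ and to zero if $r<1/\eta^*_{ij}$. By \eqref{eq:lower}, $H(v)\ge v^r$ eventually for each $r>1/\eta^*_{ij}$. By \eqref{eq:upper}, $H(v)\le v^r$ eventually for each $0<r<\min(p,1/\eta^*_{ij})$. Taking logarithms proves (b). Under the assumptions of the final assertion, $p\ge2\ge1/\eta^*_{ij}$, so the two bounds in (b) coincide. \hfill$\square$

\subsection{Complements to Theorem~\ref{thm:joint}}\label{app:constants}

\begin{remark}[Explicit constants]
The integral used by \citet{SZS} reduces to two terms. Label the sites so that $p=\alpha_0/\alpha^*_i\le p'=\alpha_0/\alpha^*_j$, and put $\theta=m_j/m_i\le1$. Since $\E(a_\ell)=1$, we have $c_{ij}=1-\Delta$ and $C_{ij}=1+\Delta$, where $\Delta=\int_0^\infty\Pr(a_i>t)\Pr(a_j\le t)\,dt$. Substituting $y=m_it$ gives
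\begin{align*}
m_i\Delta&=\int_0^1\Big(1-\frac{y^p}2\Big)\frac{(\theta y)^{p'}}2\,dy+\int_1^{1/\theta}\frac{y^{-p}(\theta y)^{p'}}4\,dy+\int_{1/\theta}^\infty\frac{y^{-p}}2\Big(1-\frac{(\theta y)^{-p'}}2\Big)dy\\
&=\frac{(p')^2\,\theta^{p-1}}{2(p-1)\{(p')^2-(p-1)^2\}}-\frac{p^2\,\theta^{p'}}{2(p'+1)\{(p'+1)^2-p^2\}} .
\end{align*}
For equal tail indices, $\Delta=3p/(4p^2-1)$.
\end{remark}

\begin{remark}[Comparison up to constants]
If $H^*$ satisfies \eqref{eq:eta} with $1/\eta^*_{ij}<p$, then $H/H^*$ stays between two positive constants as $v\downarrow0$, as in the original proof. For the upper bound, choose $1/\eta^*_{ij}<r<p$. The argument for \eqref{eq:potter}, applied to $x\mapsto H^*\{\min(1,1/x)\}$, bounds $H^*(vA_\vee)/H^*(v)$ by a multiple of $\max(1,A_\vee)^r$, which has bounded expectation by \eqref{eq:factors}. For the lower bound, choose $\delta>0$ with $\Pr(A_\wedge\ge\delta)\ge1/2$ for small $v$. Then $H(v)\ge H^*(\delta v)/2\sim\delta^{1/\eta^*_{ij}}H^*(v)/2$.
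\end{remark}

\begin{remark}[Atoms]\label{rem:atoms}
If $X^*_\ell$ has atoms, write $X^*_\ell=F_{X^*_\ell}^{-1}(U^*_\ell)$ with $U^*_\ell$ uniform. The proof in Appendix~\ref{app:main} is then unchanged. Regular variation gives $\Pr(X^*_\ell\ge x)\sim\Fb_\ell(x)$. Thus, for any $\delta>0$ and small $v$, the joint exceedance probability defined from the variables $F_{X^*_\ell}(X^*_\ell)$ lies between $H^*(v)$ and $H^*\{(1+\delta)v\}$. The two definitions therefore give the same coefficients.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:positive}}

Bounded nondecreasing functions of the same independent variables have nonnegative covariance \citep{EPW}. Applied to indicators, this shows that any two nondecreasing functions of such variables are positively quadrant dependent. This covers the scales in (M1), (M3) and (M4). It also covers the standardised Gaussian pair, since $Z_\ell=\sqrt\rho\,N_0+\sqrt{1-\rho}\,N_\ell$ with independent standard normal variables. For (M2), a max-stable pair with unit Fr\'echet margins has distribution function $\exp\{-\E\max(Y_i/x,Y_j/y)\}$ for some $Y_\ell\ge0$ of mean one \citep{deHaan}. This is at least $e^{-1/x}e^{-1/y}$, which is equivalent to positive quadrant dependence. The property is preserved by increasing marginal transformations.

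The rest is the conditioning argument of \citet{Lehmann}. For $x_\ell>0$, the indicator of $\{X^*_\ell>x_\ell\}$ is nondecreasing in $R_\ell$ and in $Z_\ell$, even if the link takes negative values. Conditioning on $Z$ shows that $\Pr(X^*_i>x_i,X^*_j>x_j)$ does not increase when $R_i,R_j$ are replaced by independent variables with the same margins. Conditioning on the new scales, we may do the same with $Z_i,Z_j$. Hence
\[
\Pr(X^*_i>x_i,\ X^*_j>x_j)\ge\Fb_i(x_i)\,\Fb_j(x_j),
\]
and so $H^*(v)\ge v^2$ for small $v$. \hfill$\square$

\subsection{Calculations for the Illustrations}\label{app:illustrations}

\subsubsection{Illustration~\ref{ill:negative}}

For $x>2$,
\[
\Fb_\ell(x)=\frac{\E(W_\ell)}{3x}+\frac{\E(W_\ell^4)}{3x^4},\qquad
\Pr(X^*_\wedge>x)=\frac{\E(W_\wedge^4)}{3x^4}.
\]
Thus $\alpha^*=1$ and $\eta^*_{ij}=1/4$. Both $X_i$ and $X_j$ exceed $x$ if the scale is $(P,1)$ and $P>x$, $\epsilon_i>1$, $\epsilon_j>x$. This event has probability $x^{-3}/12$. By Theorem~\ref{thm:marginal}, the common survival function of $X_i$ and $X_j$ is asymptotic to a multiple of $1/x$. Hence $\liminf H(v)/v^3>0$.

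\subsubsection{Illustration~\ref{ill:limits}}

Whatever the value of $P$, each $\Theta_\ell$ is uniform on $\{1,2,4,8\}$ and $\Theta_\wedge$ is uniform on $\{1,2\}$. Since $1<W_\ell<2$, the smaller of $X^*_i,X^*_j$ occurs at the site with the smaller $\Theta_\ell$. For $x>16$, therefore, $\Fb_\ell(x)=45/(8x)$ and $\Pr(X^*_\wedge>x)=9/(4x)$. This gives $\chi^*_{ij}=2/5$ and $\eta^*_{ij}=1$.

Put $T_\ell=\epsilon_\ell W_\ell$. Let $G_1(t)$ and $G_0(t)$ be the values of $\Pr(t\Theta_iT_i>1,\ t\Theta_jT_j>1)$ given $P\in J$ and $P\notin J$, respectively. Both are at most $\Pr(16t\epsilon_i>1)$, so both are integrable against $t^{-2}\,dt$ on $(0,\infty)$. By exchangeability of $(T_i,T_j)$,
\[
D(t):=G_1(t)-G_0(t)=\tfrac12\Pr\big(\tfrac12<tT_i\le1,\ \tfrac18<tT_j\le\tfrac14\big)>0 .
\]
Conditioning on $P=xt$ gives
\[
x\Pr(X_\wedge>x)=\int_{1/x}^\infty\{G_0(t)+\mathbf 1_J(xt)D(t)\}\,t^{-2}\,dt .
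\]
Fix $\lambda>0$. Along $x=\lambda\,(2n)!$, the indicator converges to $\mathbf 1(t\ge1/\lambda)$, so the integral converges to
\[
\int_0^\infty G_0(t)\,t^{-2}\,dt+\int_{1/\lambda}^\infty D(t)\,t^{-2}\,dt .
\]
This limit is positive, finite and strictly increasing in $\lambda$. The common survival function of $X_i$ and $X_j$ is asymptotic to a multiple of $1/x$, so $H(v)/v$ is neither convergent nor slowly varying. Theorem~\ref{thm:joint} gives \eqref{eq:logeta} with $\eta_{ij}=1$, so no other exponent is possible in \eqref{eq:eta}. Hence both \eqref{eq:chi} and \eqref{eq:eta} fail.

\end{document}
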